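# Guessing and the Gap Between the Iterative and ML Error Exponents of Regular LDPC Codes on the BEC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits the iterative decoder of a $(c,d)$-regular LDPC code must guess in order to attain the maximum-likelihood (ML) error exponent on the binary erasure channel (BEC). Fix $c\ge3$ and $\varepsilon>0$, let $d$ be sufficiently large, and let the erasure probability be at most $1-\varepsilon$ times the iterative threshold. Then the answer is one. Without a guess, the block error probability is exponentially larger than that of ML decoding. With one guess, the ratio of the two tends to 1, and decoding still takes linear time. For the $(3,6)$ ensemble and erasure probabilities up to $0.2$, the same holds with a bounded number of guesses. For all $3\le c<d$, a bounded number of guesses improves the known lower bound on the iterative exponent at small erasure probabilities. All results hold with probability $1-o(1)$ over the code.

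## I. Introduction

Iterative decoding of low-density parity-check (LDPC) codes [1] on the BEC fails exactly when the erased positions contain a nonempty stopping set [2]. ML decoding fails only when they contain the support of a nonzero codeword. Burshtein and Miller [3] derived lower bounds on the error exponents of typical codes under both decoders. Goldenberg and Burshtein [4] derived an upper bound on the iterative exponent from the distribution of pairs of stopping sets. Their bound holds with a confidence level taken from Rathi [5]. Comparing it numerically with the ML bound, they found a gap between the two decoders for most codes in the $(4,8)$ ensemble.

We ask how robust this gap is. A decoder that gets stuck can guess a bit and continue. This idea underlies the decoders of [6], [7], the Maxwell decoder [8] and inactivation decoding [9]. Contracting checks of degree two is a related device [10], and adding redundant checks is another remedy [11], [12]. Simulations in [6] show that a few guesses help considerably at finite lengths. We know of no earlier proof that a bounded number of guesses changes the error exponent.

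We show that it does, and that in the following two cases it removes the gap.

- For fixed $c\ge3$, large $d$ and erasure probability at most $1-\varepsilon$ times the threshold, one guess gives the ML error probability up to a factor $1+e^{-\Omega(N)}$, where $N$ is the block length. Plain iterative decoding is worse by a factor $e^{\Omega(N)}$ (Theorem 2).
- For the $(3,6)$ ensemble and erasure probability at most $0.2$, the same is true with a bounded number of guesses (Theorem 3).

In both cases the decoder also corrects, in linear time, every erasure pattern smaller than the minimum distance. For general $3\le c<d$ we prove less: at small erasure probabilities, bounded guessing strictly improves the lower bound of [3] (Corollary 1).

The reason is that the dominant stopping sets are held together by checks of degree two, so one guess resolves a large part of the set. Guessing in a largest connected part is the rule used for Raptor codes [9]. Large classes of mutually determined bits also drive the linear-time list decoders for expander codes of Hemenway and Wootters [13] and of Ron-Zewi, Wootters and Zémor [14]. Our lower bounds on error probabilities use the second moment, as in [4], [5], [15]. We raise its confidence level to $1-o(1)$ by conditioning on short cycles [16], a method also applied to LDPC codes in [17].

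Section II collects notation and tools and defines the decoder. Section III gives a bound for general degrees, and Section IV treats a single guess. Section V evaluates the bounds for specific ensembles, and Section VI concludes.

## II. Preliminaries

### A. Notation

Logarithms are natural, $t^+=\max(t,0)$, and $D(\cdot\|\cdot)$ is relative entropy. We write $h(\eta_1,\dots,\eta_m)$ for the entropy of the distribution $(\eta_1,\dots,\eta_m,1-\sum_i\eta_i)$. A *typical code* has a property if the probability of that property tends to 1 as $N\to\infty$ with $c,d$ fixed. The erasure probability is $\delta$.

### B. LDPC Code Ensembles

Let $3\le c<d$. There are $N$ variable nodes of degree $c$ and $M=cN/d$ check nodes of degree $d$, and their sockets are matched uniformly at random. The iterative threshold is

$$\delta_{\rm BP}=\inf_{0<x\le1}\frac{x}{(1-(1-x)^{d-1})^{c-1}}. \tag{1}$$

The *degree* of a check in a set $S$ of variable nodes is the number of its edges that end in $S$. Call $S$ a *$J$-set* if all these degrees lie in $J$. Stopping sets correspond to $J_s=\{0,2,3,\dots,d\}$. Supports of codewords correspond to the set $J_w$ of even degrees.

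Put $p_J(x)=\sum_{j\in J}\binom dj x^j$. The expected number of $J$-sets of size $s=\eta N$ is

$$\binom Ns\frac{[x^{cs}]\,p_J(x)^M}{\binom{cN}{cs}}\le(cN+1)e^{Ng_J(\eta)},$$

where

$$g_J(\eta)=-(c-1)h(\eta)+\frac cd\inf_{x>0}\ln\frac{p_J(x)}{x^{d\eta}}. \tag{2}$$

We abbreviate these two growth rates to $g_s$ and $g_w$.

Let $\alpha_0$ be the first positive zero of $g_s$. Then $g_s<0$ on $(0,\alpha_0)$, and for each $\gamma<\alpha_0$ a typical code has no nonempty stopping set of size at most $\gamma N$ [3], [18]. For small $\delta$, the lower bound of [3] on the iterative exponent is $\alpha_0\ln(1/\delta)$. We use the union bound in the following form.

**Lemma 1.** Consider a code-dependent family of nonempty stopping sets. Let $0<\gamma<\alpha_0$, $a>0$ and $0<\delta_*<1$. Suppose that, for $\eta\in[\gamma,1]$, the expected number of members of size $\eta N$ is at most $N^{O(1)}e^{Nf(\eta)}$, where $f$ is upper semicontinuous and

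$$f(\eta)<(\eta-a)^+\ln(1/\delta_*). \tag{3}$$

Then in a typical code every member has more than $aN$ nodes. Moreover, for all $\delta\le\delta_*$, the probability that some member is entirely erased is at most $\delta^{aN}$.

*Proof.* By compactness, (3) holds with a uniform margin. By Markov's inequality, a typical code has fewer than $N^{-1}\delta_*^{-(s-aN)^+}$ members of each size $s\ge\gamma N$, and it has no smaller members. Multiply by $\delta^s$ and sum over $s>aN$. ∎

### C. A Second-Order Existence Criterion

Fix $J\in\{J_s,J_w\}$ and $0<\eta<1/2$, and let $x$ attain the infimum in (2). Let $\mu$ be the law of a random set $X\subseteq\{1,\dots,d\}$ with

$$\mu(X)=x^{|X|}\,\mathbf 1\{|X|\in J\}/p_J(x).$$

Each element belongs to $X$ with probability $\eta$. The chi-square divergence of $\mu$ from the product law with these marginals is

$$\chi^2=\frac{p_J\big(x^2(1-\eta)/\eta\big)}{p_J(x)^2(1-\eta)^d}-1. \tag{4}$$

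As in [4], [5], pairs of $J$-sets are enumerated by

$$B_J(x_1,x_2)=\sum_{|X|,|Y|\in J}x_1^{|X\triangle Y|}x_2^{|X\cap Y|}.$$

The expected number of pairs of size $\eta N$ with overlap $\beta N$ is at most $N^{O(1)}e^{NG(\beta)}$, where

$$G(\beta)=\inf_{x_1,x_2>0}\Big\{-(c-1)h(\eta-\beta,\eta-\beta,\beta)+\frac cd\ln\frac{B_J(x_1,x_2)}{x_1^{2d(\eta-\beta)}x_2^{d\beta}}\Big\}. \tag{5}$$

Put $\Phi(\beta)=G(\beta)-2g_J(\eta)$.

**Lemma 2.** Suppose that $2(c-1)\chi^2<d$ and that $\Phi(\beta)<0$ for every $\beta\in[0,\eta]\setminus\{\eta^2\}$. Then a typical code has a nonempty $J$-set of size at most $\eta N+2$.

To check the hypothesis, let $\pi_\beta$ be the law of two Bernoulli$(\eta)$ variables that both equal 1 with probability $\beta$. Their mutual information is $I(\beta)=D(\pi_\beta\|\pi_{\eta^2})$, and their correlation is $b(\beta)=(\beta-\eta^2)/(\eta(1-\eta))$.

**Lemma 3.** For $\beta\in[0,\eta]$ and $\beta'\in(0,\eta)$, and also for $\beta=\beta'=0$,

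$$\Phi(\beta)\le-I(\beta)+cD(\pi_\beta\|\pi_{\beta'})+\frac cd\,\chi^2\,b(\beta')^2. \tag{6}$$

Both lemmas are proved in Appendix A.

Let $\psi(z)=z\ln z-z+1\ge0$. Then $D(p\|q)=\sum_iq_i\psi(p_i/q_i)$, so

$$I(\beta)\ge\eta^2\psi(\beta/\eta^2). \tag{7}$$

The ratio $\psi(z)/(z-1)^2=\int_0^1\frac{1-t}{1+t(z-1)}\,dt$ is decreasing in $z$ and is at most 1.

### D. The Guessing Decoder

For a stopping set $S$, let $\Gamma(S)$ be the multigraph on $S$ with one edge for each check of degree two in $S$. The decoder $\mathcal D_k$ works as follows.

1. Run iterative (peeling) decoding. The unresolved nodes form a stopping set $S$.
2. If $S\ne\emptyset$ and fewer than $k$ guesses have been made, choose a node in a largest component of $\Gamma(S)$. Treat its value as a formal unknown and return to step 1. Resolved bits are now affine functions of the unknowns.
3. If $S=\emptyset$, solve the parity checks for the unknowns and output the solution if it is unique. If $S\ne\emptyset$ after $k$ guesses, the decoder *stalls*.

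For fixed $c,d,k$ this takes $O(N)$ operations. A guess resolves its entire component, because a check of degree two determines either of its nodes from the other.

Write $P_k(\delta)$ and $P_{\rm ML}(\delta)$ for the failure probabilities of a given code, counting ambiguity as failure. Thus $P_0$ refers to plain iterative decoding. If $\mathcal D_k$ does not stall, it finds all codewords consistent with the received word. Hence

$$P_{\rm ML}\le P_k\le P_{\rm ML}+\Pr(\mathcal D_k\text{ stalls}). \tag{8}$$

## III. Lower Bound on the Error Exponent with Guessing

For $x>0$ and $0<u\le1$, define

$$Q(x,u)=1+u\binom d2x^2+\sum_{j\ge3}\binom djx^j,$$

$$F(\eta;x,u)=-(c-1)h(\eta)+\frac cd\ln Q(x,u)-c\eta\ln x-\eta\ln u,$$

and let $g_\ell(\eta)=\inf_{x,u}F(\eta;x,u)$. Taking $u=1$ shows that $g_\ell\le g_s$, and taking $x=\eta/(1-\eta)$ shows that $g_s\le h$. The function $g_\ell$ bounds the growth rate of stopping sets $S$ that have at most $|S|$ checks of degree two.

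**Theorem 1.** Let $3\le c<d$, $a>0$ and $0<\delta_*<1$. Suppose that $g_\ell(\eta)<(\eta-a)^+\ln(1/\delta_*)$ for all $\eta\in(0,1]$. Then there is a $k$, independent of $N$, for which a typical code has the following properties.

- $\mathcal D_k$ does not stall on any pattern of at most $aN$ erasures.
- For all $\delta\le\delta_*$, $\mathcal D_k$ stalls with probability at most $\delta^{aN}$.

*Proof.* Fix $\gamma<\alpha_0$. By compactness, there are finitely many pairs $(x,u)$ and a $\zeta>0$ such that

$$f(\eta)=\min_{(x,u)}\{F(\eta;x,u)-\zeta\eta\ln u\}$$

satisfies (3) on $[\gamma,1]$.

Call a nonempty stopping set $S$ *loose* if it has at most $(1+\zeta)|S|$ checks of degree two. For size $s$, the number of admissible choices of check sockets is at most $Q(x,u)^Mx^{-cs}u^{-(1+\zeta)s}$. So Lemma 1 applies to the loose sets with this $f$. It remains to choose $k$ so that a stall implies an erased loose set.

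Let $m=\lfloor(1+\zeta)t\rfloor+1$. The probability that some set of $t$ variable nodes has $m$ checks of degree at least two is at most

$$\binom Nt\binom Mm\binom d2^m\Big(\frac tN\Big)^{2m}\le\Big(\frac{eN}t\Big)^t\Big(\frac{ecd\,t}{2N}\Big)^m.$$

For $t\le\rho N$ and $\rho$ small, this is at most $[C(t/N)^\zeta]^t$ with $C=C(c,d,\zeta)$. The sum over $1\le t\le\rho N$ is $o(1)$ if $\rho$ is small enough. Therefore, in a typical code, a nonempty stopping set is loose whenever all its components have at most $\rho N$ nodes.

Take $k=\lceil1/\rho\rceil$. If $\mathcal D_k$ stalls, it has made $k$ guesses, and they cannot all have resolved more than $\rho N$ nodes. So at some stage the unresolved set had only components of size at most $\rho N$, and it was loose. ∎

**Lemma 4.** For all $3\le c<d$, we have $g_\ell(\alpha_0)<0$.

The proof is in Appendix B.

**Corollary 1.** For all $3\le c<d$ there are $a>\alpha_0$, $\delta_*>0$ and $k$ with the following property. For a typical code, $\mathcal D_k$ corrects every pattern of at most $aN$ erasures, and $P_k(\delta)\le2\delta^{aN}$ for all $\delta\le\delta_*$.

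*Proof.* We have $g_w<g_s$ on $(0,1)$, since $p_{J_w}<p_{J_s}$. By Lemma 4 and upper semicontinuity, $g_\ell$ and $g_w$ are both negative on $(0,a']$ for some $a'>\alpha_0$. Both are at most $\ln2$ everywhere. Choose $a\in(\alpha_0,a')$, and choose $\delta_*$ with $(a'-a)\ln(1/\delta_*)>\ln2$. Apply Theorem 1, Lemma 1 for codewords, and (8). ∎

## IV. One Guess at High Rates

In this section $c$ is fixed, and constants in $O(\cdot)$ depend only on $c$. Put

$$\eta_0=e\,(d-1)^{-c/(c-2)},\qquad\omega=\sqrt{d\eta_0}.$$

Thus $\omega$ has order $d^{-1/(c-2)}$.

**Theorem 2.** Fix $c\ge3$ and $0<\varepsilon<1$, and let $d\ge d_0(c,\varepsilon)$. A typical code has the following properties, simultaneously for all $0<\delta\le(1-\varepsilon)\delta_{\rm BP}$.

(a) $\mathcal D_1$ does not stall on any pattern of at most $1.9\eta_0N$ erasures, and it stalls with probability at most $2\delta^{1.8\eta_0N}$.

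(b) The minimum distance is at most $(1+\omega)\eta_0N+2$, and

$$\delta^{(1+\omega)\eta_0N+2}\le P_{\rm ML}(\delta)\le3\,\delta^{(1-\omega/8)\eta_0N}.$$

(c) $P_0(\delta)\ge\delta^{(1-\omega/4)\eta_0N+2}$.

Consequently, for some $\kappa=\kappa(c,d)>0$,

$$P_{\rm ML}\le P_1\le(1+\delta^{\kappa N})P_{\rm ML}\qquad\text{and}\qquad P_{\rm ML}\le\delta^{\kappa N}P_0. \tag{9}$$

*Proof.* Put $\delta_*=(1-\varepsilon)\delta_{\rm BP}$. The denominator in (1) is at most $(d-1)x$, and at $x=1/d$ it is at least $2^{1-c}$. Hence

$$1/d\le\delta_{\rm BP}\le2^{c-1}/d. \tag{10}$$

*Step 1: two estimates.* Let $m\le5$ and $\eta=\sum_{i\le m}\eta_i\le1/d$. Let $A(x_1,\dots,x_m)$ be $1+\binom d2\sum_ix_i^2$ plus terms of degree at least three, whose coefficients lie between zero and those of $(1+\sum_ix_i)^d$.

At $x_i=\sqrt{\eta_i/(d-1)}$ we have $\ln A\le d\eta/2+O((d\eta)^{3/2})$. Also, $h(\eta_1,\dots,\eta_m)\ge\sum_i\eta_i(1-\ln\eta_i)-\eta^2$. Therefore

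$$-(c-1)h(\eta_1,\dots,\eta_m)+\frac cd\ln A-c\sum_i\eta_i\ln x_i\le\Big(\frac c2-1\Big)\sum_i\eta_i\ln\frac{\eta_i}{\eta_0}+O\big(\eta\sqrt{d\eta}\big). \tag{11}$$

For one set and $\eta\le2\eta_0$, we keep the cubic term:

$$g_J(\eta)=\Big(\frac c2-1\Big)\eta\ln\frac\eta{\eta_0}+\mathbf 1\{3\in J\}\,\frac{c(d-2)}{6\sqrt{d-1}}\,\eta^{3/2}+O(d\eta^2). \tag{12}$$

To see this, note that

$$\ln p_J(x)=\binom d2x^2+\mathbf 1\{3\in J\}\binom d3x^3+O((dx)^4).$$

The function $\binom d2x^2-d\eta\ln x$ is smallest at $x=\sqrt{\eta/(d-1)}$. The minimizer in (2) differs from this point by a factor $1+O(\sqrt{d\eta})$, which changes the cubic term by $O((d\eta)^2)$.

*Step 2: small stopping sets have a large component.* We claim that, in a typical code, every nonempty stopping set $S$ with $|S|\le2\eta_0N$ has a component of more than $0.95\eta_0N$ nodes.

Suppose that $S$ has none. Merge components as long as the merged size stays at most $0.95\eta_0N$. This partitions $S$ into $m\le5$ parts, of sizes $\eta_iN\le0.95\eta_0N$. No check has degree one in $S$, and each check of degree two has both edges in the same part.

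The choices of check sockets for such a partition are enumerated by $A^M$, with $A$ as in Step 1. By (11), the expected number of these partitions is at most

$$N^{O(1)}\exp\big\{|S|\big[(\tfrac c2-1)\ln0.95+O(\omega)\big]\big\}.$$

For large $d$ this is exponentially small when $|S|\ge\gamma N$, where $\gamma<\alpha_0$ is fixed. A typical code has no smaller nonempty stopping set. The claim follows.

Now suppose that peeling leaves a nonempty set of at most $1.9\eta_0N$ nodes. One guess leaves a stopping set of fewer than $0.95\eta_0N$ nodes, which must be empty by the claim. So $\mathcal D_1$ can stall only if a stopping set of more than $1.9\eta_0N$ nodes is erased.

*Step 3: larger stopping sets are rarely erased.* By (11) with $m=1$, there is a $C=C(c)$ such that, for $d\eta\le1$,

$$\eta\ln(1/\delta_*)-g_s(\eta)\ge\varphi(\eta):=\eta\Big[\ln\frac1{\delta_*}-\Big(\frac c2-1\Big)\ln\frac\eta{\eta_0}-C\Big].$$

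By (10), $\varphi'(\eta)\ge(\frac c2-1)\ln\frac1{d\eta}-O(1)$. Thus $\varphi$ increases on $(0,\tau/d]$ for some $\tau=\tau(c)>0$. For large $d$ we also have $\varphi(1.9\eta_0)>1.8\eta_0\ln(1/\delta_*)$. By Lemma 1, the stopping sets with sizes in $[1.9\eta_0N,\tau N/d]$ contribute at most $\delta^{1.8\eta_0N}$.

For still larger sets we use the next lemma, proved in Appendix C.

**Lemma 5.** There is a $\kappa_1=\kappa_1(c,\varepsilon,\tau)>0$, independent of $d$, such that the following holds for large $d$ and $N$. At erasure probability $\delta_*$, the ensemble-average probability that a stopping set of more than $\tau N/d$ nodes is erased is at most $e^{-\kappa_1N/d}$.

We have $d\eta_0\ln(1/\delta_*)\to0$ as $d\to\infty$. By Markov's inequality, for a typical code the event in Lemma 5 has probability at most $\delta_*^{1.8\eta_0N}$.

Every increasing event satisfies $\Pr_{\delta^t}\le(\Pr_\delta)^t$ for $t\ge1$ [19, Theorem 2.38]. So the bound $\delta^{1.8\eta_0N}$ holds for all $\delta\le\delta_*$. This proves (a).

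*Step 4: upper bound on $P_{\rm ML}$.* Put $a=(1-\omega/8)\eta_0$. By (12),

$$g_w(\eta)\le\big(\tfrac c2-1\big)\eta\ln(\eta/\eta_0)+C\omega^2\eta\qquad(\eta\le2\eta_0).$$

For large $d$, the right side is negative on $(0,a]$. On $[a,2\eta_0]$ its derivative is $O(1)$, which is less than $\ln(1/\delta_*)$. By Lemma 1, codewords of weight at most $1.9\eta_0N$ contribute at most $\delta^{aN}$. Heavier codewords are stopping sets and are covered by Step 3.

*Step 5: lower bounds.* Consider the two choices

$$(J,\eta)=(J_w,(1+\omega)\eta_0)\qquad\text{and}\qquad(J,\eta)=(J_s,(1-\omega/4)\eta_0).$$

By (12), as $d\to\infty$ the ratio $g_J(\eta)/(\eta\omega)$ tends to $c/2-1$ and to $c/24+1/4$, respectively. In both cases $g_J(\eta)\ge\eta\omega/4$ for large $d$.

Appendix D deduces from this that the hypotheses of Lemma 2 hold. A typical code therefore has a codeword and a stopping set of the required sizes. A given set of size $s$ is erased with probability $\delta^s$, which completes (b) and (c). Finally, (9) follows from (8) and (a)–(c). ∎

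## V. Numerical Results

For the $(3,6)$ ensemble, $\alpha_0\approx0.018$ [3], [18].

**Theorem 3.** There is a $k$, independent of $N$, such that a typical $(3,6)$-regular code has the following properties. Its minimum distance is at most $0.0237N+2$, and $\mathcal D_k$ does not stall on any pattern of at most $0.0239N$ erasures. For all $0<\delta\le0.2$,

$$P_k\le P_{\rm ML}+\delta^{0.0239N},\qquad\delta^{0.0237N+2}\le P_{\rm ML}\le\delta^{0.0226N},\qquad P_0\ge\delta^{0.022N+2}.$$

In particular, (9) holds for some $\kappa>0$ with $P_k$ in place of $P_1$.

*Proof.* For fixed parameters, $F$ is convex in $\eta$, and the expression in braces in (5) is convex in $\beta$. So a linear upper bound on an interval needs to be checked only at the endpoints. All table entries are rounded upward.

*Upper bounds.* Table I verifies the hypothesis of Theorem 1, with $a=0.0239$ and $\delta_*=0.2$, on $[0.015,0.5]$. Below this range $g_\ell\le g_s<0$. Above it, $g_\ell\le\ln2<(0.5-a)\ln5$.

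**Table I.** The larger endpoint value of $F(\eta;x,u)-(\eta-0.0239)^+\ln5$.

| Interval of $\eta$ | $(x,u)$ | Value |
|---|---|---|
| [0.015, 0.0239] | (0.092, 0.4) | −0.00008 |
| [0.0239, 0.05] | (0.092, 0.4) | −0.00008 |
| [0.05, 0.13] | (0.125, 1) | −0.004 |
| [0.13, 0.25] | (0.22, 1) | −0.01 |
| [0.25, 0.40] | (0.36, 1) | −0.008 |
| [0.40, 0.50] | (0.6, 1) | −0.04 |

For codewords, we apply Lemma 1 with $a=0.0226$. Put $x=0.07$ in (2). The resulting bound on $g_w(\eta)-(\eta-a)^+\ln5$ is below $-0.00005$ at $\eta=0.015$, $0.0226$ and $0.05$. For $\eta\ge0.05$, use $g_w\le g_s\le\ln 2$ and the rows of Table I with $u=1$.

*Lower bounds.* We apply Lemma 2 twice, with the following data.

| $J$ | $\eta$ | Minimizer $x$ | $2g_J(\eta)$ | $\chi^2$ |
|---|---|---|---|---|
| $J_w$ | 0.0237 | ≈ 0.07106 | $>93\cdot10^{-5}$ | < 0.68 |
| $J_s$ | 0.022 | ≈ 0.06427 | $>474\cdot10^{-5}$ | < 0.66 |

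In both cases $4\chi^2<6$.

For $\beta\le0.0012$, the ratio $\beta/\eta^2$ is at most $2.14$ in the first case and at most $2.48$ in the second. By (7), $I(\beta)$ is then at least $0.35\,b(\beta)^2$ and $0.335\,b(\beta)^2$, respectively. So (6) with $\beta'=\beta$ gives $\Phi(\beta)<0$ for $\beta\ne\eta^2$.

For the remaining $\beta$ we use (5), where

$$B_{J_w}=\tfrac14\big[(1+2x_1+x_2)^6+(1-2x_1+x_2)^6+2(1-x_2)^6\big],$$

$$B_{J_s}=(1+2x_1+x_2)^6-12(x_1+x_2)(1+x_1)^5+6x_2+30x_1^2.$$

Table II shows that $G(\beta)<2g_J(\eta)$ throughout. ∎

**Table II.** Upper bounds on $10^5G(\beta)$. The left half is for $J_w$ and the right half is for $J_s$.

| Interval of $\beta$ | $(x_1,x_2)$ | Bound | Interval of $\beta$ | $(x_1,x_2)$ | Bound |
|---|---|---|---|---|---|
| [0.0012, 0.0019] | (0.068, 0.010) | 86 | [0.0012, 0.0022] | (0.062, 0.0095) | 466 |
| [0.0019, 0.005] | (0.0655, 0.017) | 83 | [0.0022, 0.005] | (0.059, 0.0165) | 457 |
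| [0.005, 0.012] | (0.056, 0.035) | 15 | [0.005, 0.011] | (0.051, 0.030) | 439 |
| [0.012, 0.0205] | (0.035, 0.057) | 0 | [0.011, 0.0175] | (0.035, 0.048) | 411 |
| [0.0205, 0.0233] | (0.014, 0.069) | 4 | [0.0175, 0.021] | (0.017, 0.060) | 402 |
| [0.0233, 0.0237] | (0.004, 0.071) | 77 | [0.021, 0.022] | (0.005, 0.064) | 407 |

For the $(4,8)$ ensemble plotted in [4], $\alpha_0\approx0.045$. Here $F(\eta;0.11,0.4)$ is negative at $\eta=0.04$ and at $\eta=0.057$. So Theorem 1 applies with $a=0.057$ and sufficiently small $\delta_*$. This is still below Gallager's distance bound, about $0.063$, and we do not claim ML performance for this ensemble.

## VI. Conclusion and Further Research

For fixed $c\ge3$ and large $d$, the iterative and ML exponents of a typical code differ at all erasure probabilities up to $(1-\varepsilon)\delta_{\rm BP}$, and one guess makes them agree. For the $(3,6)$ ensemble and $\delta\le0.2$, a bounded number of guesses does the same.

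Several questions remain. We have not computed $d_0$ in Theorem 2 or $k$ in Theorem 3, and we do not know whether one guess suffices for the $(3,6)$ ensemble. For general degrees, Corollary 1 improves a lower bound on the iterative exponent. To show that guessing improves the true exponent for all $(c,d)$, one would also need a matching existence result for small stopping sets. The effect of guessing immediately below the threshold is not addressed by our results.

## Appendix A. Proofs of Lemmas 2 and 3

Put $v=\eta(1-\eta)$. For $X\sim\mu$, define

$$\hat X_i=(\mathbf 1\{i\in X\}-\eta)/\sqrt v,\qquad r_j=\mathbb E\,\hat X_1\cdots\hat X_j.$$

Then $r_1=0$, and Parseval's identity for the product law gives

$$\sum_{j\ge2}\binom djr_j^2=\chi^2. \tag{13}$$

*Proof of Lemma 3.* Let $w=\pi_{\beta'}/\pi_{\eta^2}$, a function on $\{0,1\}^2$. For independent $X,Y\sim\mu$, its value at coordinate $i$ is $1+b(\beta')\hat X_i\hat Y_i$.

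In (5), take $x_1=xw_{10}/w_{00}$ and $x_2=x^2w_{11}/w_{00}$. Then

$$B_J=p_J(x)^2\,w_{00}^{-d}\;\mathbb E\prod_i\big(1+b(\beta')\hat X_i\hat Y_i\big).$$

Hence

$$\Phi(\beta)\le(c-1)I(\beta)-c\sum\pi_\beta\ln w+\frac cd\ln\sum_{j}\binom djr_j^2\,b(\beta')^j.$$

The middle sum equals $I(\beta)-D(\pi_\beta\|\pi_{\beta'})$. By (13) and $|b|\le1$, the last logarithm is at most $\chi^2b(\beta')^2$. The case $\beta=\beta'=0$ follows by letting $\beta'\downarrow0$. ∎

*Proof of Lemma 2.* We use the following theorem [16, Theorem 1]. Let $Z\ge0$ have positive mean, and let $\lambda_j>0$ and $\theta_j>-1$ satisfy $\sum_j\lambda_j\theta_j^2<\infty$. Suppose that:

1. variables $Y_j$ converge jointly to independent Poisson variables with means $\lambda_j$;
2. under the law biased by $Z$, they converge jointly to independent Poisson variables with means $\lambda_j(1+\theta_j)$;
3. $\mathbb EZ^2/(\mathbb EZ)^2\to\exp\sum_j\lambda_j\theta_j^2$.

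Then $\Pr(Z>0)\to1$.

Let $s$ be an even integer nearest to $\eta N$, and let $Z$ count the $J$-sets of size $s$. In the calculations below, $\eta$ stands for $s/N$. Put $r=r_2$ and $\Lambda=(c-1)(d-1)$. By (13) and the hypothesis, $\Lambda r^2<1$.

Let $Y_j$ count the cycles of length $2j$ in the Tanner graph, for $j\ge1$. Condition 1 is the standard Poisson limit in the configuration model, with $\lambda_j=\Lambda^j/(2j)$.

Biasing by $Z$ amounts to fixing a set $S$ and conditioning on its being a $J$-set. The marked sockets at the checks then form $M$ independent samples from $\mu$, conditioned to have total size $cs$. Their empirical law tends to $\mu$. Marked check sockets are matched uniformly to the sockets of $S$, and unmarked ones to the other variable sockets.

Let $T$ be the $2\times2$ transition matrix between the indicators of two distinct elements under $\mu$. Its eigenvalues are $1$ and $r$. Counting socket choices, the expected number of rooted, directed cycles with membership pattern $\sigma_1,\dots,\sigma_j$ tends to $\Lambda^j\prod_iT(\sigma_i,\sigma_{i+1})$, with indices taken cyclically. Thus the mean of $Y_j$ tends to

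$$\lambda_j\operatorname{tr}T^j=\lambda_j(1+r^j).$$

In joint factorial moments, disjoint cycles contribute the product of these limits. Overlapping cycles contribute $O(1/N)$, since their union has more edges than vertices. This gives condition 2 with $\theta_j=r^j$.

For condition 3 we follow the calculation in [5]. We have

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\sum_nq_V(n)\,\frac{q_C(cn)}{q_E(cn)}. \tag{14}$$

Here $q_V$, $q_E$ and $q_C$ are the laws of the overlap of two independent uniform objects. The objects are, respectively, $s$-sets of variable nodes, $cs$-sets of sockets, and $cs$-sets of check sockets with all degrees in $J$.

The $n$th term is at most $N^{O(1)}e^{N\Phi(n/N)}$. Since $\Phi$ is jointly upper semicontinuous in $(\eta,\beta)$, the terms with $n/N$ outside any fixed neighborhood of $\eta^2$ are negligible.

Near $\eta^2$, use Stirling's formula and the local limit theorem with exponential tilting [20] for the triple $(|X|,|Y|,|X\cap Y|)$. Its lattice is $\mathbb Z^3$ for $J_s$ and $2\mathbb Z\times2\mathbb Z\times\mathbb Z$ for $J_w$. Up to an affine function of $|X|$ and $|Y|$, the overlap equals $v\sum_i\hat X_i\hat Y_i$. This sum is uncorrelated with $|X|$ and $|Y|$. Its variance is $dv^2\nu$, where $\nu=1+(d-1)r^2$.

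The three laws in (14) therefore have asymptotic variances $Nv^2$, $cNv^2$ and $cNv^2\nu$. Uniformly for $\beta=n/N$ near $\eta^2$, the $n$th term is

$$(1+o(1))\,(2\pi Nv^2\nu)^{-1/2}H(\beta)\,e^{N\Phi(\beta)}.$$

Here $H$ is continuous with $H(\eta^2)=1$, and $\Phi$ is smooth with

$$\Phi(\eta^2)=\Phi'(\eta^2)=0,\qquad\Phi''(\eta^2)=-\frac{1-c+c/\nu}{v^2}=-\frac{1-\Lambda r^2}{\nu v^2}<0.$$

By Laplace's method, (14) tends to $(1-\Lambda r^2)^{-1/2}=\exp\sum_j\lambda_jr^{2j}$. ∎

## Appendix B. Proof of Lemma 4

Write $p=p_{J_s}$. The minimizer $x$ in (2) increases with $\eta$ and satisfies

$$\eta=x\big((1+x)^{d-1}-1\big)/p(x).$$

Let $\phi(x)=((1+x)^{d-1}-1)/((d-1)x)$, an increasing function with $\phi(0+)=1$. At this minimizer,

$$\frac{\partial F}{\partial u}\Big|_{u=1}=\eta\Big(\frac c{2\phi(x)}-1\Big).$$

So $g_\ell(\eta)<g_s(\eta)$ whenever $\phi(x)<c/2$. It suffices to show that $g_s(\eta)>0$ at the point where $\phi(x)=c/2$, because $\alpha_0$ then lies to its left.

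At that point put $y=(d-1)x$, so that $(1+x)^{d-1}=1+cy/2$. Since $\ln(1+x)-\eta\ln x\ge h(\eta)$,

$$g_s(\eta)\ge h(\eta)-\frac cd\ln\Big(1+\frac{dx}{p(x)}\Big)\ge h(\eta)-\frac{2\eta}y.$$

Moreover,

$$R:=\frac{1-\eta}\eta=\frac{2+(c-2)y}{cxy},\qquad\frac{h(\eta)}\eta=\ln R+(1+R)\ln(1+1/R),$$

and the last expression increases with $R$. We must show that it exceeds $2/y$.

From $e^y>1+3y/2$ we get $y>3/4$. From $1.5^{d-1}-1\ge(d-1)^2/4$ we get $x\le1/2$.

Suppose first that $y\ge3/2$. If $c=3$, the inequality $\phi(x)>1+(d-2)x/2$ would give $y<3/2$, so $c\ge4$. Then $R>2(c-2)/c\ge1$, and $h(\eta)/\eta>2\ln2>2/y$.

Suppose now that $y<3/2$. Since $x\le y/c$, we have $R\ge R_0=(2+y)/y^2$. Also $R_0<44/9$. Using $\ln(1+1/R_0)\ge2/(2R_0+1)$, we obtain

$$\frac{h(\eta)}\eta-\frac2y\ge\ln\frac{2+y}{y^2}+1.09-\frac2y.$$

The right side increases up to $y=\sqrt5-1$ and then decreases. It is positive at both $y=3/4$ and $y=3/2$. ∎

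## Appendix C. Proof of Lemma 5

We adapt the concentration argument of [21] so that its constants do not depend on $d$. Put

$$\delta'=(1+\varepsilon/2)\delta_*\le(1-\varepsilon/2)\delta_{\rm BP}.$$

By (10) and the Chernoff bound, more than $\delta'N$ erasures occur with probability at most $e^{-\kappa'N/d}$, where $\kappa'=\kappa'(\varepsilon)>0$. By monotonicity, we may therefore assume exactly $n=\lfloor\delta'N\rfloor\le2^{c-1}N/d$ erasures.

Keep only the erased nodes and their edges, and delete every check that has more than $K$ of these edges. Let $U$ be the number of nodes unresolved after $L$ parallel rounds of peeling in this graph. Every erased stopping set has at most $U$ nodes.

As $N\to\infty$, neighborhoods of fixed depth converge to trees. In the limit, each further socket of a check holds an erased node independently with probability $\delta'$. A check reached along an edge is deleted with probability at most $q=2^{(c-1)K}/K!$.

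Let $x_t$ be the erasure probability of a variable-to-check message after $t$ rounds, with $x_0=\delta'$. By (1),

$$x_{t+1}\le\delta'\min\{1,\,1-(1-x_t)^{d-1}+q\}^{c-1}\le(1-\varepsilon/2)x_t+(c-1)\delta'q.$$

It follows that

$$\mathbb EU/n\le(1-\varepsilon/2)^L+2(c-1)q/\varepsilon+o(1).$$

Choose $K$ and $L$, depending only on $c,\varepsilon,\tau$, so that $\mathbb EU\le\tau N/(2d)$.

Exchanging two check sockets changes the truncated graph at no more than two checks. All degrees in that graph are at most $\max(c,K)$, so $U$ changes by at most a constant $C=C(c,K,L)$. Expose the $cn$ edges of the erased nodes one at a time. Azuma's inequality gives

$$\Pr(U>\tau N/d)\le\exp\Big(-\frac{(\tau N/2d)^2}{2cnC^2}\Big)\le e^{-\kappa''N/d},$$

where $\kappa''>0$ is independent of $d$. ∎

## Appendix D. The Overlap Condition for Large $d$

Let $(J,\eta)$ be either choice in Step 5. Thus $\eta=(1+O(\omega))\eta_0$ and $g_J(\eta)\ge\eta\omega/4$. The minimizer satisfies $x^2\sim\eta/d$, so (4) gives $\chi^2=O(1)$. In particular, $2(c-1)\chi^2<d$ for large $d$. We also have

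$$\big(\tfrac c2-1\big)\ln(1/\eta)=\tfrac c2\ln d+O(1). \tag{15}$$

Put $y=\beta/\eta$ and $z=\beta/\eta^2$. We show that $\Phi(\beta)<0$ for $z\ne1$ in four ranges. The constants $y_0,t_0\in(0,1/2)$ depend only on $c$.

*1) $z\le d$.* By (6) with $\beta'=\beta$, and by (7),

$$\Phi(\beta)\le\eta^2(z-1)^2\Big[-\frac{\psi(d)}{(d-1)^2}+O(1/d)\Big].$$

The bracket is negative for large $d$, since $\psi(d)\sim d\ln d$.

*2) $z\ge d$ and $y\le y_0$.* Take $\beta'=\eta^2\sqrt{zd}\le\beta$ in (6). The cell $(1,1)$ contributes at most $\beta\ln(\beta/\beta')$ to $D(\pi_\beta\|\pi_{\beta'})$. Since $\psi(t)\le(t-1)^2$, the other cells contribute $O(\beta^2/\eta)=O(\beta)$.

Also, $b(\beta')^2/d=O(\beta)$ and $I(\beta)\ge\beta(\ln z-1)$. By (15),

$$\Phi(\beta)/\beta\le-\ln z+\tfrac c2\ln(z/d)+O(1)=\big(\tfrac c2-1\big)\ln y+O(1).$$

This is negative if $y_0$ is small enough.

*3) $y_0\le y\le1-t_0$.* Apply (11) to the three parts of sizes $\eta-\beta$, $\eta-\beta$ and $\beta$. A check of degree two in their union has both edges in one part, so $B_J$ has the required form. Hence

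$$\Phi(\beta)/\eta\le\big(\tfrac c2-1\big)\big[2(1-y)\ln(1-y)+y\ln y\big]+O(\omega).$$

This is negative throughout the range for large $d$.

*4) $t=1-y\le t_0$.* In (5) take $x_2=x$ and $x_1=x\sqrt t$, passing to the limit when $t=0$. Note that $dx=O(\omega)$.

- The terms of $B_J$ with $X=Y$ sum to $p_J(x)$.
- Those with $|X\triangle Y|=1$ have $|X\cap Y|\ge2$ and sum to $O(\sqrt t\,\omega^3)$.
- The remaining terms sum to $O(t\omega^2)$.

Since $\sqrt t\,\omega\le t+\omega^2$, we get

$$\frac cd\ln B_J\le\frac cd\ln p_J(x)+O\big(\eta(t+\omega^2)\big).$$

By the chain rule for entropy,

$$h(t\eta,t\eta,(1-t)\eta)\ge h(\eta)+t\eta\Big[2\ln\frac1t+\ln\frac{1-\eta}\eta\Big].$$

By (15), $c\ln(1/x)=(c-1)\ln(1/\eta)+O(1)$. Substituting in (5) gives

$$G(\beta)-g_J(\eta)\le t\eta\big[-(c-2)\ln(1/t)+O(1)\big]+O(\eta\omega^2).$$

The bracket is negative if $t_0$ is small enough. Therefore $\Phi(\beta)\le O(\eta\omega^2)-\eta\omega/4<0$ for large $d$. ∎
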